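# Approximate nonlinear output regulation using model predictive control without detectability – sharp horizon bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplest model predictive control (MPC) scheme for output regulation: minimize the predicted squared error over $N$ steps, apply the first input, and repeat. Existing guarantees rely on detectability, minimum phase or turnpike properties. We show that none of these is needed to make the mean square error small.

Consider an exponentially incrementally stable plant with $n$ states, a Lipschitz output, a compact input set and a compact invariant state set. For any exosystem, the long-run mean square error is $O\big((\eta^*+1/N)^{2/(n+2)}\big)$, where $\eta^*$ is the best achievable value. The reference need not be reachable. The exponent is optimal in both $N$ and $\eta^*$, already for single-input single-output plants with finite memory and a constant reference.

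For unstable plants with hard constraints, we prove recursive feasibility and the rate $N^{-2/(d+2)}$ for long horizons, assuming two local stabilizability conditions and a bounded initial cost. Here $d\le n$ is the dimension of a set near which cheap trajectories spend most of their time. All results assume state feedback, exact prediction of the exogenous signal and globally optimal solutions.

## I. Introduction

#### Motivation

Classical nonlinear output regulation starts by solving the regulator equations [2]. Köhler, Müller and Allgöwer [1] showed that MPC can avoid this step in two situations. For minimum phase plants, it suffices to minimize the predicted error. For periodic exosystems, a penalty on non-periodic inputs works under detectability and nonresonance conditions.

Their results leave open what minimizing the predicted error achieves in general. The zero dynamics may be unstable or undefined, the exosystem aperiodic, and the reference unreachable. Exact regulation can then fail [1, Sec. VI-A]. We ask whether the error nevertheless becomes small for long horizons, and how long the horizon must be.

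#### Related work

MPC without terminal ingredients is well understood for positive definite or detectable stage costs [3]–[5]. The regulation schemes in [6], [7], which build on [1], use periodicity to avoid knowledge of the feedforward input. Limitations caused by unstable zero dynamics are studied in [8].

Guarantees for economic costs and unreachable references use dissipativity, turnpike properties [9]–[11] or decaying sensitivities [12]. These conditions make plans computed at different times nearly agree. For linear-quadratic problems with bounded states, [13] identifies unobservable modes on the unit circle as the obstruction to a turnpike.

Müller and Grüne [14] showed that standard MPC can postpone the optimal behavior forever, even with arbitrarily long horizons. A related negative result for online optimization is given in [15]. The remedies in [14], [16] modify the controller and assume an optimal periodic orbit. The overview [17, Sec. 5.8] describes performance guarantees beyond periodic operation as largely open. To our knowledge, no error bound for the unmodified scheme was known in the generality considered here.

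We borrow two ideas. Our upper bound telescopes increments of value functions, as in the analysis of work functions for online algorithms [18], [19]. Our lower bound amplifies the waiting effect of [14].

#### Contribution

The main step is an estimate that does not require successive plans to agree. Among many plans, some must pass close to each other at a common future time. The later of two such plans then shows how to extend the earlier one, and the costs of these extensions telescope. This yields the following results.

- Under two local stabilizability conditions, a long horizon and a bounded initial cost ensure recursive feasibility and a mean square error $O(N^{-2/(d+2)})$. One can always take $d=n$ (Theorem 1).
- For incrementally stable plants with input constraints, the bound extends to unreachable references and to disturbances, with a gain independent of $N$ (Theorem 2).
- With a barrier term, both conditions of Theorem 1 follow from local incremental stabilizability and a Lipschitz output if the exosystem is periodic. The same holds for any exosystem if the zero dynamics are hyperbolic about a strictly feasible regulator solution. In these cases the error also becomes small pointwise (Corollary 1).
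- The exponent cannot be improved (Theorem 3). For the plants of Theorem 2 with reachable references, the worst-case horizon needed for a root mean square error $\varepsilon$ is therefore of order $\varepsilon^{-(n+2)}$.

#### Outline

Section II contains the general analysis, and Section III verifies its assumptions from properties of the plant. Section IV proves the lower bounds. Section V gives a dimension-free rate for stable linear plants with convex input constraints. Section VI shows why the general bounds concern averages. Section VII concludes.

#### Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $\mathrm{Av}[a_t]:=\limsup_{K\to\infty}\frac1K\sum_{t=0}^{K-1}a_t$.

## II. Output regulation MPC without detectability

We state the problem in Section II-A and the controller in Section II-B. Section II-C proves the general error bound.

### A. Setup

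Consider
$$
x_{t+1}=f(x_t,u_t,w_t),\qquad w_{t+1}=s(w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and regulation error $y\in\mathbb R^p$. The exogenous signal takes values in a compact metric space $\mathbb W$, and $f,h$ are continuous. We fix $w_0$ and use only that the sequence $w_t$ can be predicted.

The constraints are $(x_t,u_t)\in\mathcal Z$ with $\mathcal Z$ compact. Let $\mathbb X$ be the projection of $\mathcal Z$ onto the state space. A *feasible trajectory of length $K$ from $(x,t)$* is a solution of (1) with $x_t=x$ and $(x_k,u_k)\in\mathcal Z$ for $t\le k<t+K$.

### B. Output regulation MPC

The stage cost is
$$
\ell_t(x,u):=\|h(x,u,w_t)\|^2+b(x,u)^2,\tag{2}
$$
where $b:\mathcal Z\to[0,\infty]$ is continuous. In Section III-B, $b$ is a barrier. In all other applications, $b=0$. At time $t$, the controller solves
$$
V_N(x_t,t):=\min\sum_{k=t}^{t+N-1}\ell_k(x_k,u_k)\tag{3}
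$$
over the feasible trajectories of length $N$ from $(x_t,t)$. The value is $\infty$ if there are none.

By compactness, finite minima are attained and $V_N(\cdot,t)$ is lower semicontinuous. Since the costs are nonnegative, $V_N\le V_{N+1}$. We set $V_0:=0$ and $V_\infty:=\sup_NV_N$.

Any minimizer may be selected. We call it the *plan* at time $t$ and denote its states, inputs and stage costs by $x_{k|t},u_{k|t},\ell_{k|t}$, where $k$ is absolute time. The closed loop is $u_t=u_{t|t}$, $x_{t+1}=x_{t+1|t}$.

The cost of extending the horizon by one step is
$$
\Delta_t:=V_N(x_{t+1|t},t+1)-V_{N-1}(x_{t+1|t},t+1)\in[0,\infty].\tag{4}
$$
The principle of optimality gives
$$
V_N(x_{t+1|t},t+1)+\ell_{t|t}=V_N(x_t,t)+\Delta_t.\tag{5}
$$
For $t<\tau<t+N$, define the tail cost
$$
R_{\tau|t}:=\sum_{k=\tau}^{t+N-1}\ell_{k|t}=V_{t+N-\tau}(x_{\tau|t},\tau).
$$
Following the plan until $\tau$ and then continuing optimally shows that
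$$
\Delta_t\le V_{t+N+1-\tau}(x_{\tau|t},\tau)-R_{\tau|t}.\tag{6}
$$

### C. Theoretical analysis

The first two assumptions refer to a given horizon $N$ and a level $\overline V\ge1$. All constants are independent of $t$.

**Assumption 1** (Cost stabilizability at quiet states). There exist $M\in\mathbb N$ and $c_q>0$ such that $V_M(x,t)\le c_q$ implies $V_N(x,t)\le\overline V$.

We call $x$ *quiet* at time $t$ if $V_M(x,t)\le c_q$. Quiet states take the place of the neighborhood of the regulator manifold in [1, Ass. 3].

**Assumption 2** (Local incremental cost stabilizability). There exist $L,\delta_{loc}>0$ and $\rho\in(0,1)$ with the following property. Let $(z,v)$ be a feasible trajectory starting at time $t$, with length at most $N$ and cost at most $\overline V$. From every $x_t\in\mathbb X$ with $\|x_t-z_t\|\le\delta_{loc}$, there is a feasible trajectory of the same length satisfying
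$$
\sqrt{\ell_k(x_k,u_k)}\le\sqrt{\ell_k(z_k,v_k)}+L\rho^{k-t}\|x_t-z_t\|\quad\text{for all }k.\tag{7}
$$

The third assumption only defines the dimension $d$. **It always holds with $\mathcal M_t=\mathbb X$ and $d=n$.**

**Assumption 3** (Dimension). There exist nonempty compact sets $\mathcal M_t\subset\mathbb R^n$ and constants $d\ge0$, $c_d,c_o>0$ with the following properties. For each $\delta\in(0,1]$, the set $\mathcal M_t$ is covered by at most $c_d\delta^{-d}$ closed balls of radius $\delta$. With $\sigma_t(x):=\operatorname{dist}(x,\mathcal M_t)^2$, every feasible trajectory satisfies
$$
\sum_k\sigma_k(x_k)\le c_o\Big(1+\sum_k\ell_k(x_k,u_k)\Big).\tag{8}
$$

**Remark 1** (Zero dynamics). Suppose there are coordinates $\Phi_t(x)=(\xi^s,\xi^u,\xi^c)$ with $\xi^c\in\mathbb R^d$. Here the $\Phi_t$ are uniformly bi-Lipschitz bijections of $\mathbb R^n$ that are uniformly bounded on $\mathbb X$. Suppose further that, for some $\lambda\in(0,1)$, $c_y>0$ and $\bar k\ge1$, all feasible trajectories of length $\bar k+1$ satisfy
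$$
\begin{aligned}
\|\xi^s_{t+1}\|^2&\le\lambda\|\xi^s_t\|^2+c_y\textstyle\sum_{k=t}^{t+\bar k}\|y_k\|^2,\\
\|\xi^u_t\|^2&\le\lambda\|\xi^u_{t+1}\|^2+c_y\textstyle\sum_{k=t}^{t+\bar k}\|y_k\|^2.
\end{aligned}\tag{9}
$$
Sum (9) along a trajectory and use boundedness for the boundary terms. This proves (8) with $\mathcal M_t=\Phi_t^{-1}(\{0\}\times\{0\}\times\mathbb B)$, where $\mathbb B\subset\mathbb R^d$ is a sufficiently large ball.

Thus $d$ counts only the center directions of the zero dynamics, and unstable directions do not contribute. We call the zero dynamics *hyperbolic* about a solution $\pi_x,\pi_u$ of the regulator equations if (9) holds with $d=0$ and $\Phi_t(\pi_x(w_t))=0$.

Define
$$
\bar\delta:=\min\Big\{1,\frac{\delta_{loc}}4\Big\},\quad
\nu_1:=4\Big(M+\frac M{c_q}+\frac{2c_o}{\bar\delta^2}\Big),\quad
c_1:=\frac{4\big(1+24L^2(1+c_o)\big)}{1-\rho}.
$$
A single increment $\Delta_t$ need not be small. The next lemma bounds their sum.

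**Lemma 1.** *Let Assumptions 1–3 hold, let $\overline Y\ge1$, and let $N\ge\nu_1\overline Y$. Consider arbitrary states $x_t$, $a\le t<a+K$, with $V_N(x_t,t)\le\overline Y$, together with their plans. For every $\delta\in(0,\bar\delta]$,*
$$
\sum_{t=a}^{a+K-1}\Delta_t\le4c_d\overline V\delta^{-d}\Big(1+\frac{3K}N\Big)+c_1K\Big(\delta^2+\frac{\overline Y}N\Big).\tag{10}
$$
*Assumption 1 is needed only at times in $[a,a+K+N)$.*

*Proof.* Since $N\ge4$, the interval splits into at most $1+3K/N$ pieces of length at most $N/2$. It therefore suffices to prove, for $K\le N/2$, that
$$
\sum_{t=a}^{a+K-1}\Delta_t\le4c_d\overline V\delta^{-d}+c_1K\Big(\delta^2+\frac{\overline Y}N\Big).\tag{11}
$$
We first select times at which plans can be compared. We then telescope at one such time, and finally average over these times.

**Part I.** Let $\mathcal T:=\{a+K,\dots,a+N-M\}$. Then $N/2-M\le|\mathcal T|\le N$. Moreover, $t<\tau\le t+N-M$ for every $t$ under consideration and every $\tau\in\mathcal T$.

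Write $\sigma_{\tau|t}:=\sigma_\tau(x_{\tau|t})$. Call a pair $(t,\tau)$ *good* if
$$
\sum_{k=\tau}^{\tau+M-1}\ell_{k|t}\le c_q\qquad\text{and}\qquad\sigma_{\tau|t}\le\bar\delta^2.
$$
Each plan costs at most $\overline Y$, and (8) gives $\sum_\tau\sigma_{\tau|t}\le2c_o\overline Y$. For fixed $t$, the two conditions thus fail for at most $M\overline Y/c_q$ and $2c_o\overline Y/\bar\delta^2$ values of $\tau$, respectively. Since $N\ge\nu_1\overline Y$, each $t$ belongs to at least $N/4$ good pairs.

**Part II.** Fix $\tau\in\mathcal T$ and cover $\mathcal M_\tau$ by at most $c_d\delta^{-d}$ balls of radius $\delta$. Assign each $t$ with $(t,\tau)$ good to a ball whose center is within $\delta+\sqrt{\sigma_{\tau|t}}$ of $x_{\tau|t}$.

Let $t_1<\dots<t_I$ be the times assigned to one ball. Abbreviate $z^i:=x_{\tau|t_i}$, $R^i:=R_{\tau|t_i}$ and $\sigma^i:=\sigma_{\tau|t_i}$. Each $z^i$ is quiet at time $\tau$, so Assumption 1 and (6) give
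$$
R^i\le\overline V,\qquad\Delta_{t_I}\le\overline V-R^I.
$$
For $i<I$, we have
$$
e_i:=\|z^i-z^{i+1}\|\le2\delta+\sqrt{\sigma^i}+\sqrt{\sigma^{i+1}}\le\delta_{loc}.
$$
The tail of plan $t_{i+1}$ starts at $z^{i+1}$, costs $R^{i+1}\le\overline V$, and has length $t_{i+1}+N-\tau\ge t_i+N+1-\tau$. We can therefore track it from $z^i$ by Assumption 2 and use the result as a candidate in (6):
$$
\begin{aligned}
\Delta_{t_i}+R^i&\le\sum_{k\ge\tau}\Big(\sqrt{\ell_{k|t_{i+1}}}+L\rho^{k-\tau}e_i\Big)^2\\
&\le R^{i+1}+\sum_{k\ge\tau}\rho^{k-\tau}\ell_{k|t_{i+1}}+\frac{2L^2}{1-\rho}e_i^2.
\end{aligned}
$$
The sums stop at the end of the plan, and we used $2Le_i\sqrt\ell\le\ell+L^2e_i^2$.

Now sum over $i$. The tail costs telescope, and $e_i^2\le12\delta^2+3\sigma^i+3\sigma^{i+1}$. Hence
$$
\sum_{i=1}^I\Delta_{t_i}\le\overline V+\sum_{i=1}^IS(t_i,\tau),
$$
where
$$
S(t,\tau):=\sum_{k\ge\tau}\rho^{k-\tau}\ell_{k|t}+\frac{2L^2}{1-\rho}\big(12\delta^2+6\sigma_{\tau|t}\big).
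$$

**Part III.** Sum over all balls and all $\tau\in\mathcal T$. By Part I and $\Delta_t\ge0$,
$$
\frac N4\sum_t\Delta_t\le Nc_d\delta^{-d}\overline V+\sum_t\sum_{\tau\in\mathcal T}S(t,\tau).
$$
For each $t$,
$$
\sum_{\tau\in\mathcal T}S(t,\tau)\le\frac{(1+24L^2c_o)\overline Y+24L^2N\delta^2}{1-\rho}.
$$
Multiplication by $4/N$ yields (11). ∎

**Theorem 1.** *There exist $\nu_0,\gamma\ge1$, depending only on $M,c_q,L,\rho,\delta_{loc},d,c_d,c_o$, with the following property. Suppose that Assumptions 1–3 hold, $N\ge\nu_0\overline V$ and $V_N(x_0,0)\le\overline V$. Then (3) is recursively feasible, the constraints hold, and $V_N(x_t,t)\le\gamma\overline V$ for all $t$. For all $a\ge0$ and $K\ge\overline V$,*
$$
\frac1K\sum_{t=a}^{a+K-1}\|y_t\|^2\le\gamma\left(\frac{\overline V}{\min\{K,N\}}\right)^{2/(d+2)}.\tag{12}
$$

*Proof.* We use Lemma 1 with a fixed radius to obtain feasibility, and then with an optimized radius to obtain (12).

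**Part I.** Choose $\delta_1\in(0,\bar\delta]$ with $c_1\delta_1^2\le c_q/(2M)$. Set
$$
c_2:=4c_d\delta_1^{-d},\qquad c_3:=1+c_q+c_2,\qquad\overline Y:=c_3\overline V,
$$
$$
\nu_0:=\max\{\nu_1c_3,\ 2M(3c_2+c_1c_3)/c_q\}.
$$
Suppose that $t_1$ is the first time with $V_N(x_{t_1},t_1)>\overline Y$, where the value $\infty$ is allowed. Let $t_0<t_1$ be the last earlier time with $V_N(x_{t_0},t_0)\le\overline V$, and let $K:=t_1-t_0$.

By Assumption 1, no state $x_t$ with $t_0<t<t_1$ is quiet. These times contain $\lfloor(K-1)/M\rfloor\ge K/M-1$ disjoint blocks of length $M$. The closed loop pays more than $c_q$ on each block.

Sum (5) over $t_0\le t<t_1$ and apply (10) with $\delta=\delta_1$:
$$
V_N(x_{t_1},t_1)\le(1+c_2)\overline V+c_q+K\left[(3c_2+c_1c_3)\frac{\overline V}N+c_1\delta_1^2-\frac{c_q}M\right].
$$
The bracket is nonpositive, so the right-hand side is at most $\overline Y$. This is a contradiction. Thus $V_N(x_t,t)\le\overline Y$ for all $t$, which gives feasibility and constraint satisfaction.

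**Part II.** Let $\eta:=\overline V/\min\{K,N\}\le1$. By (5) and (10),
$$
\frac1K\sum_{t=a}^{a+K-1}\ell_{t|t}\le c_3(1+c_1)\eta+16c_d\eta\delta^{-d}+c_1\delta^2.
$$
The choice $\delta=\bar\delta\eta^{1/(d+2)}$ proves (12). ∎

## III. Incremental system properties

We now verify the assumptions for two classes of plants. Section III-A treats stable plants with input constraints. Section III-B treats possibly unstable plants with state and input constraints.

### A. Stable plants and unreachable references

**Assumption 4** (Incrementally stable plant). We have $\mathcal Z=\mathbb X\times\mathbb U$ and $f(\mathbb X,\mathbb U,\mathbb W)\subseteq\mathbb X$. The map $h$ is Lipschitz in $x$ on $\mathcal Z\times\mathbb W$, with constant $L_h$. There exist $c_s>0$ and $\rho\in(0,1)$ such that any two feasible trajectories with the same input satisfy $\|x_{t+k}-z_{t+k}\|\le c_s\rho^k\|x_t-z_t\|$.

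The compact set $\mathbb U$ may be nonconvex or finite. Let $\eta^*$ be the infimum of $\mathrm{Av}[\|y_t\|^2]$ over all infinite feasible trajectories of (1). If the regulator equations have a feasible solution, then $\eta^*=0$.

**Theorem 2.** *Let Assumption 4 hold and let $b=0$. Consider the perturbed closed loop*
$$
x_{t+1}=f(x_t,u_{t|t},w_t)+\zeta_t,
$$
*where the unknown disturbances $\zeta_t$ keep the state in $\mathbb X$. For every $N\ge1$ and $x_0\in\mathbb X$,*
$$
\mathrm{Av}[\|y_t\|^2]\le\gamma\Big(\eta^*+\frac1N\Big)^{2/(n+2)}+\gamma\,\mathrm{Av}[\|\zeta_t\|].\tag{13}
$$
*The constant $\gamma$ depends only on $n,c_s,\rho,L_h$, the diameter $D$ of $\mathbb X$, and a bound $\bar h$ on $\|h\|$ over $\mathcal Z\times\mathbb W$.*

*Proof.* **Part I.** Copying the input of a trajectory gives (7) with $L=L_hc_s$, for any initial distance and any cost level. Assumption 3 holds with $d=n$.

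Let $\bar y$ be the output of any infinite feasible trajectory, and define
$$
\overline V_j:=1+\frac{2L^2D^2}{1-\rho^2}+2\sum_{t=jN}^{(j+3)N-1}\|\bar y_t\|^2.
$$
Copying its input shows that $V_N(x,t)\le\overline V_j$ for all $x\in\mathbb X$ and $jN\le t<(j+2)N$. At these times, Assumption 1 holds with $M=c_q=1$ and level $\overline V_j$.

If $N\ge\nu_1\overline V_j$, apply Lemma 1 with $a=jN$, $K=N$, $\overline Y=\overline V_j$ and $\delta=\bar\delta(\overline V_j/N)^{1/(n+2)}$. This gives
$$
\frac1N\sum_{t=jN}^{(j+1)N-1}\Delta_t\le\gamma_1(\overline V_j/N)^{2/(n+2)}.
$$
Appending any input to a plan shows that $\Delta_t\le\bar h^2$. After increasing $\gamma_1$, the same bound therefore holds when $N<\nu_1\overline V_j$.

Average over $j$, apply Jensen's inequality, and take the infimum over $\bar y$. We obtain
$$
\mathrm{Av}[\Delta_t]\le\gamma_1\left(6\eta^*+\frac{1+2L^2D^2/(1-\rho^2)}N\right)^{2/(n+2)}.
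$$

**Part II.** Copying inputs also shows that $V_N(\cdot,t)$ is Lipschitz on $\mathbb X$ with constant $L_V:=2\bar hL/(1-\rho)$. By (5),
$$
\|y_t\|^2\le V_N(x_t,t)-V_N(x_{t+1},t+1)+\Delta_t+L_V\|\zeta_t\|.
$$
Averaging proves (13). ∎

### B. Unstable plants and hard constraints

**Assumption 5** (Local incremental stabilizability). The map $h$ is Lipschitz in $(x,u)$ on $\mathcal Z\times\mathbb W$, with constant $L_h$. There exist $c_s,\delta_s>0$ and $\rho\in(0,1)$ with the following property. For every feasible trajectory $(z,v)$ starting at time $t$ and every $x_t$ with $\|x_t-z_t\|\le\delta_s$, some input yields
$$
\|(x_k,u_k)-(z_k,v_k)\|\le c_s\rho^{k-t}\|x_t-z_t\|.
$$

The tracking trajectory is not required to be feasible. This stabilizability condition follows from [1, Ass. 2].

To keep cheap trajectories away from the boundary, we use a barrier, as in [20]. Let $\mu(x,u)$ be the distance from $(x,u)$ to the complement of $\mathcal Z$. For a margin $\beta>0$, set
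$$
b(x,u):=\max\Big\{0,\ \frac1{\mu(x,u)}-\frac1\beta\Big\}.\tag{14}
$$
The barrier vanishes on any regulator solution with margin at least $\beta$, and its definition does not require that solution.

**Proposition 1.** *Let Assumption 5 hold, with $b$ given by (14). For every $\overline V\ge1$, Assumption 2 holds with constants independent of $N$.*

*Proof.* A trajectory with cost at most $\overline V$ satisfies $\mu\ge\mu_0:=(\sqrt{\overline V}+1/\beta)^{-1}$ throughout. Let $\delta_{loc}:=\min\{\delta_s,\mu_0/(2c_s)\}$. The trajectory from Assumption 5 then satisfies $\mu\ge\mu_0/2$, so it is feasible.

On the set $\{\mu\ge\mu_0/2\}$, the function $b$ has Lipschitz constant $4/\mu_0^2$. Hence (7) holds with $L=c_s(L_h+4/\mu_0^2)$. ∎

**Proposition 2.** *In the setting of Proposition 1, suppose that either*

*(a) $w_t$ is periodic, or*

*(b) Assumption 3 holds and $V_\infty(\cdot,t)=0$ on $\mathcal M_t$ for all $t$.*

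*Then, for every $\varepsilon>0$, there exist $M\in\mathbb N$ and $c_q>0$ such that*
$$
V_M(x,t)\le c_q\quad\Longrightarrow\quad V_\infty(x,t)\le\varepsilon.\tag{15}
$$

*Proof.* Take the constants of Proposition 1 for $\overline V=1$. If $V_\infty(z,t)=0$, $x\in\mathbb X$ and $\|x-z\|\le\delta_{loc}$, then (7) gives
$$
V_\infty(x,t)\le\frac{L^2\|x-z\|^2}{1-\rho^2}.\tag{16}
$$

**Case (a).** If the claim fails, there are pairs $(x^j,t_j)$ with $V_j(x^j,t_j)\le1/j$ and $V_\infty(x^j,t_j)>\varepsilon$. By periodicity and compactness, we may assume along a subsequence that $t_j=t$ and $x^j\to z$. Lower semicontinuity gives $V_K(z,t)=0$ for every $K$. Then (16) implies $V_\infty(x^j,t)\to0$, a contradiction.

**Case (b).** Let $c_q:=\min\{1,\varepsilon/2\}$. By (8), a trajectory of length $M$ and cost at most $c_q$ contains a state with $\sigma_k(x_k)\le2c_o/M$. For large $M$, (16) bounds the value $V_\infty$ of this state by $\varepsilon/2$. Concatenation proves (15). ∎

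**Corollary 1.** *Let the assumptions of Proposition 2 hold, and let $d$ be as in Assumption 3. For every $\overline V\ge1$, there exist $\overline N,\bar\gamma>0$ with the following property. If $N\ge\overline N$ and $V_N(x_0,0)\le\overline V$, then the closed loop is recursively feasible, satisfies the constraints, and obeys*
$$
\mathrm{Av}[\|y_t\|^2]\le\bar\gamma N^{-2/(d+2)}.
$$
*Moreover, for every $\varepsilon>0$ there exist $N_\varepsilon,t_\varepsilon$ such that these closed loops satisfy $\|y_t\|^2\le3\varepsilon$ whenever $N\ge N_\varepsilon$ and $t\ge t_\varepsilon$.*

*Proof.* **Part I.** Proposition 1 and Proposition 2 with $\varepsilon=1$ verify Assumptions 1–2 for all $N$. Theorem 1 gives the first claims, together with a bound $V_N(x_t,t)\le\overline Y$ independent of $N$.

**Part II.** Choose $M,c_q$ for $\varepsilon$ according to (15). Choose $M',c_q'$ in the same way for $\varepsilon':=\min\{c_q/2,\varepsilon\}/M$.

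If $\lfloor(N-1)/M'\rfloor\ge\overline Y/c_q'$, every plan contains a block of length $M'$ that starts at some $\tau>t$ and costs at most $c_q'$. Then (6) gives $\Delta_t\le\varepsilon'$ for all $t$.

Abbreviate $v_t:=V_N(x_t,t)$. By (5), $v_{t+k}\le v_t+\varepsilon$ for $0\le k\le M$. If $v_t>\varepsilon$, then $V_M(x_t,t)>c_q$, and hence $v_{t+M}\le v_t-c_q/2$.

It follows that $v_{jM}\le2\varepsilon$ for all $j\ge2\overline Y/c_q$. Thus $\|y_t\|^2\le v_t\le3\varepsilon$ for $t\ge t_\varepsilon:=M\lceil2\overline Y/c_q\rceil$. ∎

Case (a) needs neither detectability nor nonresonance, and the controller does not use the period. Case (b) includes arbitrary exosystems and non-minimum-phase plants whose zero dynamics are hyperbolic about a regulator solution with margin $\beta$.

## IV. Lower bounds

We show that the exponent in Theorems 1–2 is optimal. Section IV-A gives the construction, and Section IV-B discusses its consequences.

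### A. Theoretical analysis

Consider $b=0$ and the single-input single-output plant
$$
x_t=(u_{t-n},\dots,u_{t-1}),\qquad y_t=h(u_{t-n},\dots,u_t),\qquad\mathcal Z=\mathbb U^{n+1}.\tag{17}
$$
Suppose that $\mathbb U\subseteq[-1,3]$, $h(0)=0$ and $h$ has Lipschitz constant one. Then Theorem 2 holds with a constant $\gamma$ that depends only on $n$.

**Theorem 3.** *Let $n\ge1$, let $N_0,N_1,\ldots>n$ be integers, and set $q_j:=\max\{4,\lceil N_j^{1/(n+2)}\rceil\}$. There exists $h$ with Lipschitz constant one and $h(0)=0$ such that the following statements hold for (17), for every selection of minimizers.*

*(a) Let $\mathbb U=[-1,3]$, so that the origin is a strictly feasible regulator solution. For every $j$, the closed loop with horizon $N_j$ has an equilibrium with*
$$
y=\frac{4^{-j}}{8q_j}\ge\frac{4^{-j}}{32}N_j^{-1/(n+2)}.
$$

*(b) Let $\mathbb U=[1,2]$. Then $\eta^*\le q_0^{-(n+2)}/16$. Nevertheless, for every $N>n$ with $N\equiv N_0\pmod{q_0^n}$, the closed loop has an equilibrium with $y=1/(8q_0)$.*

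*Proof.* We construct a long cycle with one costly edge. Waiting for one step pushes the last traversal of this edge beyond the horizon, so the controller waits forever.

**Part I.** Fix $j$ and abbreviate
$$
a:=4^{-j},\qquad q:=q_j,\qquad P:=q^n,\qquad\theta:=\frac a{8q}.
$$
Write $N_j-1=n+r+JP$ with integers $0\le r<P$ and $J\ge0$. Define the input levels $\alpha_i:=a(1+i/q)$ for $i=0,\dots,q$.

Regard words of $n$ levels as vertices. A word of $n+1$ levels is an edge from its first $n$ entries to its last $n$ entries. Let $x^\circ:=(\alpha_0,\dots,\alpha_0)$ and $x^\bullet:=(\alpha_1,\dots,\alpha_1)$. The edge set $E_j\subset\mathbb R^{n+1}$ consists of:

- the *waiting edge* from $x^\circ$ to itself;
- the $n$ edges from $x^\circ$ to $x^\bullet$ obtained by repeatedly appending $\alpha_1$;
- the $P$ edges of a cycle that visits every vertex in $\{\alpha_1,\dots,\alpha_q\}^n$ exactly once.

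Such a cycle is given by a de Bruijn sequence [21]. Call its $(r+1)$-th edge after $x^\bullet$ the *toll edge*. Give the waiting edge the weight $c_e=\theta$ and the toll edge the weight $c_e=2\theta$. All other edges of $E_j$ are *free* and have weight zero.

Let $E:=\{0\}\cup\bigcup_jE_j$, where the origin has weight zero, and define
$$
h(\xi):=\inf_{e\in E}\big(c_e+\|\xi-e\|_\infty\big).
$$
This function has Lipschitz constant one and satisfies $h(0)=0$ and $0\le h(e)\le c_e$ for $e\in E$.

Start at $x^\circ$ with horizon $N=N_j$. Waiting once and then following the path and the cycle uses exactly $J$ toll edges. Hence
$$
V_N(x^\circ,t)\le(4J+1)\theta^2.\tag{18}
$$

**Part II.** Let $\mathcal I:=[3a/4,9a/4]$. The entries of points in $E_j$ lie in $[a,2a]$. Those of all other points in $E$ lie in $[0,a/2]\cup[4a,\infty)$.

Suppose that a trajectory from $x^\circ$ uses an input outside $\mathcal I$. At the first such step, the argument of $h$ has one entry inside $\mathcal I$ and one outside. Its distance from $E$ is at least $a/4$, so this step costs at least $a^2/16=4q^2\theta^2$. Since $JP<N\le q^2P$, we have $J\le q^2-1$, and this cost exceeds the bound in (18). Thus every optimal input lies in $\mathcal I$.

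Round each input of an optimal plan to a nearest level $\alpha_i$. This produces a walk starting at $x^\circ$. Call an edge of this walk a *jump* if it is not in $E_j$.

Let $\xi$ be a window of $n+1$ consecutive inputs, and let $e$ be its rounding. Every point of $E$ other than $e$ has distance at least $\min\{a/(2q),a/4\}=4\theta$ from $\xi$. Therefore
$$
h(\xi)\ge
\begin{cases}
\min\{4\theta,\ c_e+\|\xi-e\|_\infty\},&e\in E_j,\\
4\theta,&e\notin E_j.
\end{cases}\tag{19}
$$
A segment with $k_1$ waiting edges, $k_2$ toll edges and $k_3$ jumps thus costs at least $(k_1+4k_2+16k_3)\theta^2$.

**Part III.** For a vertex on the path or the cycle, let $\phi$ be the number of free edges that lead from it to the start of the toll edge. Set $\phi:=0$ on all other vertices. Then $\phi(x^\circ)=n+r$ and $0\le\phi\le2P-1$.

A free edge decreases $\phi$ by one, and the waiting edge leaves it unchanged. The toll edge increases it by $P-1$, and a jump increases it by at most $2P-1$. Since the final value of $\phi$ is nonnegative, a walk of length $K$ from $x^\circ$ satisfies
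$$
k_1+Pk_2+2Pk_3\ge K-n-r.\tag{20}
$$
As $P\ge4$, the corresponding segment costs at least
$$
\Big(\frac4P(K-n-r)+8k_3\Big)\theta^2.\tag{21}
$$
For the whole plan, $K-n-r=JP+1$. By (18) and (21), the plan contains no jump.

Suppose that its first edge is not the waiting edge. Without jumps, the walk cannot return to $x^\circ$, so $k_1=0$. Then (20) gives $k_2\ge J+1$, which contradicts (18). Hence the first edge is the waiting edge.

The remaining $N-1$ edges again start at $x^\circ$ and cost at least $4J\theta^2$ by (21). By (18), the first output is at most $\theta$. Inequality (19) now forces $u_{t|t}=\alpha_0$ and $y_t=\theta$. Thus $x^\circ$ is a closed-loop equilibrium. Since $q_j\le4N_j^{1/(n+2)}$, this proves (a).

**Part IV.** For (b), take $j=0$. Every admissible horizon has the form $N=1+n+r+JP$ with the same $r$ and some $J\ge0$. The bound on $J$ was used only to keep the inputs in $\mathcal I$, which now follows from $\mathbb U\subset\mathcal I$. Hence $x^\circ$ is again an equilibrium with output $\theta$.

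Finally, following the cycle forever gives $\eta^*\le4\theta^2/P=q_0^{-(n+2)}/16$. ∎

### B. Discussion

Part (a) with $j=0$ matches Theorem 2 up to a constant depending only on $n$. Thus, over the plants (17) with $\mathbb U=[-1,3]$, $h(0)=0$ and Lipschitz constant one, the worst-case mean square error is
$$
\Theta\big(N^{-2/(n+2)}\big).
$$
The choice $N_j=n+2^{j^2}$ shows that the exponent cannot be increased even if the constant may depend on the plant. Part (b), with $N\to\infty$ and then $q_0\to\infty$, shows that the exponent of $\eta^*$ in (13) is also optimal.

Finally, take an example of order $d$ and append $n-d$ states that are reset to zero at each step. This shows that the exponent in Theorem 1 is optimal for every integer $1\le d\le n$.

**Remark 2** (Effect of re-optimization). The plants in Theorem 3(a) satisfy $V_N\le9n$, as the input $u=0$ shows. Applying each plan in full before solving (3) again therefore gives a mean square error of at most $9n/N$. The dependence of the exponent on $n$ is caused by re-optimizing at every step. This quantifies the potential benefit of multi-step implementations such as that of [14].

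## V. Special case – linear systems

The construction in Section IV is nonconvex. For stable linear plants with convex input constraints, the exponent is independent of the dimension and of the zeros. Consider
$$
x_{t+1}=Ax_t+Bu_t+P_xw_t,\qquad y_t=Cx_t+D_uu_t-P_yw_t.
$$

**Proposition 3.** *Let Assumption 4 hold with $A$ Schur and $\mathbb U$ convex, and let $b=0$. Suppose that some infinite feasible trajectory $(\bar x,\bar u)$ has zero error. Then there exists $\gamma>0$ such that, for all $N,K\ge1$ and $x_0\in\mathbb X$,*
$$
\frac1K\sum_{t=0}^{K-1}\|y_t\|^2\le\gamma\Big(\frac1K+\frac1N\Big).
$$

*Proof.* Fix $t$. Let $e_k:=x_{t+k|t}-\bar x_{t+k}$, let $\hat y_k$ be the planned output at time $t+k$, and set $\lambda_k:=1-k^2/N^2$.

Consider the input $\lambda_ku_{t+k|t}+(1-\lambda_k)\bar u_{t+k}$ for $k<N$, followed by $\bar u$. It is feasible and begins with the applied input. For $k\le N$, its state differs from $\bar x_{t+k}$ by $\lambda_ke_k+r_k$, where
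$$
r_0=0,\qquad r_{k+1}=Ar_k+\frac{2k+1}{N^2}e_{k+1}.
$$
Since $A$ is Schur and $e_k$ is bounded, $\|r_k\|\le ck/N^2$ for a constant $c$. For $1\le k<N$, convexity gives
$$
\|\lambda_k\hat y_k+Cr_k\|^2\le\lambda_k\|\hat y_k\|^2+\frac{\|Cr_k\|^2}{1-\lambda_k}\le\|\hat y_k\|^2+\frac{c^2\|C\|^2}{N^2}.
$$
At $k=N$, the state difference has norm at most $c/N$, and it decays exponentially afterwards. Hence, for some constant $\gamma_1$,
$$
\|y_t\|^2+V_\infty(x_{t+1},t+1)\le V_N(x_t,t)+\frac{\gamma_1}N\le V_\infty(x_t,t)+\frac{\gamma_1}N.
$$
The input $\bar u$ shows that $V_\infty$ is bounded on $\mathbb X$. Summing over $t$ completes the proof. ∎

## VI. Academic example

The averages in Theorems 1–2 cannot be replaced by pointwise bounds. Consider $b=0$ and
$$
x_{t+1}=u_t,\qquad y_t=u_t-(1+\omega_t)\operatorname{sat}(2x_t),\qquad\mathbb X=\mathbb U=[-1,1],
$$
where $\operatorname{sat}$ is the projection onto $[-1,1]$. Let $\omega_t=1$ if $t$ is a square, and $\omega_t=0$ otherwise. This signal is generated by the shift on $\mathbb W=\{0,1\}^{\mathbb N}$.

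The origin is a strictly feasible regulator solution, so Theorem 2 gives $\mathrm{Av}[y_t^2]=O(N^{-2/3})$. Nevertheless, for every $N$ and every $x_0\ne0$,
$$
\limsup_{t\to\infty}|y_t|\ge\tfrac12.
$$

To prove this, let $\kappa:=\min\{|x_0|,4^{-N}\}$ and suppose that $|x_t|\ge\kappa$. The input $\kappa\operatorname{sign}(x_t)$ can be continued with zero error for $N-1$ steps, because each such step multiplies $|x|$ by at most four. Its first error is strictly smaller in magnitude than that of any input with $|u|<\kappa$. By induction, $|x_t|\ge\kappa$ for all $t$.

Whenever $\omega$ vanishes over the horizon, the optimal cost is zero and $x_{t+1}=\operatorname{sat}(2x_t)$. The state therefore reaches $|x|=1$ in every sufficiently long gap between squares.

Let $\tau$ be the next square. If $|x_\tau|\ge1/2$, then $|y_\tau|\ge1$. Otherwise, some step in between satisfies $|x_t|\ge1/2>|x_{t+1}|$, and there $|y_t|>1/2$. Thus large errors recur for every horizon.

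## VII. Conclusion

Under the stabilizability conditions of Theorem 1, minimizing the predicted error achieves approximate regulation in the mean square sense. No detectability, minimum phase, nonresonance or periodicity assumption is needed. For incrementally stable plants with input constraints and a Lipschitz output, the error is $O((\eta^*+1/N)^{2/(n+2)})$, and this exponent is optimal. Theorem 3 also shows that exact regulation by this controller is impossible in this generality.

Our lower bounds use Lipschitz outputs. Whether bounds on higher derivatives improve the exponent remains open, as does the extension to error feedback.
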